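# Point-Based Backup for Decentralized POMDPs: A Direct Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-based algorithms for decentralized POMDPs build a joint policy one backup at a time. Kumar and Zilberstein showed that the backup problem is NP-Complete, relying on the hardness of the team decision problem. We give a direct proof that comes down to one equation. For any graph with at least one edge, we describe a two-agent backup whose optimal value is the largest fraction of the edges that a cut can contain. The model has two states, horizon two, and two actions and two sub-policies per agent. Only the observations depend on the graph. The equation is a known identity for the incidence matrix of a graph, here read as a backup. A second short reduction gives the same theorem from 3SAT, so the hardness of MAX-CUT need not be assumed.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems

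**General Terms:** Theory

**Keywords:** DEC-POMDPs, point-based backup, NP-completeness

## 1. INTRODUCTION

A decentralized partially observable MDP (DEC-POMDP) describes a team of agents that share a reward but act on private observations. Optimal finite-horizon planning in this model is NEXP-Complete [2]. Point-based algorithms such as MBDP [14] therefore keep only a few sub-policies per agent and extend them one step at a time, at selected beliefs. This step, the *backup*, is easy for a single agent. With two agents, exact methods resort to branch-and-bound search [5, 11].

Kumar and Zilberstein [11, Theorem 1] explained the difference by proving that the backup problem is NP-Complete. Their proof rewrites a team decision problem (TDP) as a backup. The two problems are nearly the same, so the substance of the argument lies in the theorem of Tsitsiklis and Athans [16] that TDP is NP-Complete, even with two actions per agent. Later work on cooperative planning invokes the same theorem [12, 13]. The simplest self-contained argument we know for such team problems is the reduction from 3SAT by Chu and Halpern [3]. It gives one agent three actions, and so does not cover the case of two sub-policies per agent, whose hardness is noted in [11, Section 3.1].

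In this paper we prove the theorem, including that case, with no intermediate team problem. One agent is shown a random edge of a graph and the other is shown one of its ends. The hidden state says which end. Evaluating the backup then gives the maximum cut directly.

The ingredients have earlier sources. Alon and Naor [1] used the signed incidence matrix to write the maximum cut as a bilinear maximization; see also [10]. Showing a constraint to one player and one of its variables to the other is a standard device of two-prover games [7], also used in [3]. Our reward is that of an XOR game [4]. What we add is the observation that the incidence matrix is, up to scale, the difference between the observation distributions of two states, which makes the backup equation itself the whole reduction.

## 2. THE DEC-POMDP MODEL

A two-agent DEC-POMDP has a finite state set $S$, and agent $i$ has finite sets $A_i$ of actions and $Z_i$ of observations. A joint action $a=\langle a_1,a_2\rangle$ in state $s$ earns the reward $R(s,a)$ and leads to state $s'$ with probability $P(s'|s,a)$. With probability $O(s',a,z_1z_2)$, agent 1 then observes $z_1$ and agent 2 observes $z_2$. A local policy is a tree with actions at its nodes and observations on its edges.

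### 2.1 Point-based backup in DEC-POMDPs

A backup starts from a belief $b$, a set $\Pi_i$ of sub-policies for each agent, and the table of values $V(p,q,s)$ of running $p\in\Pi_1$ and $q\in\Pi_2$ from state $s$. It selects a joint action $a$ and decision rules $\delta_i:Z_i\to\Pi_i$ that attain

$$
V^*(b)=\max_{a,\delta_1,\delta_2}\Big[\sum_s b(s)R(s,a)+\sum_{s,s',z_1,z_2} b(s)\,P(s'|s,a)\,O(s',a,z_1z_2)\,V\big(\delta_1(z_1),\delta_2(z_2),s'\big)\Big]. \tag{1}
$$

This is Eq. 4 of [11]. The *decentralized backup problem* asks whether $V^*(b)\ge K$ for a given $K$. All tables are explicit, and all numbers are rationals written in binary.

In a *horizon-2* backup the sub-policies are the single actions, so $\Pi_i=A_i$ and $V(p,q,s)=R(s,\langle p,q\rangle)$.

### 2.2 Complexity of decentralized backup

We start from MAX-CUT. Let $G=(N,E)$ be a simple graph with $m\ge1$ edges. A labeling $N\to\{+1,-1\}$ *cuts* an edge if its ends get different labels, and $\mathrm{maxcut}(G)$ is the largest number of edges cut by a labeling. Given $G$ and an integer $k$, deciding whether $\mathrm{maxcut}(G)\ge k$ is NP-Complete [9]. The proof uses no other outside fact.

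**THEOREM 1.** *The decentralized backup problem is NP-Complete. It remains so for horizon-2 backups with two states, and with two actions and two sub-policies per agent.*

**PROOF.** Given $a,\delta_1,\delta_2$, the bracket in Eq. 1 is a sum of polynomially many products of at most four input numbers. Hence the problem is in NP.

Given $G$, name the ends of each edge $e$ as $e_{+1}$ and $e_{-1}$, in either order. Build the following horizon-2 backup, in polynomial time.

- **States, actions and reward:** $S=A_1=A_2=\{+1,-1\}$ and $R(s,a)=s\,a_1a_2$.
- **Belief and transitions:** $b(s)=P(s'|s,a)=1/2$.
- **Observations:** $Z_1=E$ and $Z_2=N$. In state $s'$ an edge $e$ is drawn uniformly. Agent 1 observes $e$ and agent 2 observes the vertex $e_{s'}$.

The first sum in Eq. 1 is zero. In the second, each pair $(e,s')$ has probability $1/(2m)$ and earns $s'\,\delta_1(e)\,\delta_2(e_{s'})$. Therefore

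$$
m\,V^*(b)=\max_{\delta_1,\delta_2}\sum_{e\in E}\delta_1(e)\,\frac{\delta_2(e_{+1})-\delta_2(e_{-1})}{2}
=\max_{\delta_2}\sum_{e\in E}\frac{\big|\delta_2(e_{+1})-\delta_2(e_{-1})\big|}{2}
=\mathrm{maxcut}(G). \tag{2}
$$

The second equality holds because each sign $\delta_1(e)$ is free and occurs in only one term. The third holds because a term is 1 if $\delta_2$ cuts $e$ and 0 otherwise. Setting $K=k/m$ completes the reduction. ∎

### 2.3 Scope of the result

The proof also covers the usual variants of the statement.

**Finding the backup.** By Eq. 2, the rule $\delta_2$ of any optimal backup is a maximum cut. Computing an optimal backup is therefore NP-Hard.

**Known start state.** The instances in [11] have a known start state, transitions and observations that ignore the actions, and a joint observation that determines the state. Ours have the last two properties. Replacing $b$ by any other belief only adds $|b(+1)-b(-1)|$ to $V^*(b)$, so hardness holds for a known start state too.

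**Positive rewards.** Adding 2 to every reward makes all rewards positive and adds 4 to $V^*(b)$.

**More agents.** The argument for membership in NP is unchanged. For hardness, add agents with one action and one observation each.

**Sub-policies given as trees.** If the table $V$ is not supplied, it can be computed bottom-up, with one entry per state and pair of subtrees of equal height. Let $D$ be the product of the denominators in the model. An entry for $h$ steps is an integer multiple of $D^{-(2h-1)}$ of magnitude at most $h\max|R|$. The computation is thus polynomial, and the problem stays in NP.

**The team decision problem.** TDP asks for rules $\gamma_1,\gamma_2$ maximizing $\sum_{y_1,y_2}r(y_1,y_2,\gamma_1(y_1),\gamma_2(y_2))$. Take observation sets $E$ and $N$ and actions $\pm1$. Put $r(e,e_s,u_1,u_2)=s\,u_1u_2$, with $r=0$ when the vertex is not an end of $e$. By Eq. 2 the optimum is $2\,\mathrm{maxcut}(G)$. This recovers the NP-Hardness of two-action TDP, which [11] takes from [16].

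Unless P = NP, neither the number of states nor the number of sub-policies in Theorem 1 can be lowered. With one state $s$, it is optimal to take the best joint action and then always run the pair maximizing $V(p,q,s)$. If one agent has a single sub-policy, then for each joint action Eq. 1 splits into a separate choice for each observation of the other agent.

### 2.4 Comparison with earlier proofs

The table compares the reductions, including the one given in Section 3. Here $Y_1,Y_2$ are the observation sets of the TDP.

| Proof | Reduces from | States | Actions | Reward |
|---|---|---|---|---|
| Kumar and Zilberstein [11] | TDP, whose hardness is cited | $1+\lvert Y_1\rvert\lvert Y_2\rvert$ | as in the TDP | depends on the input |
| Chu and Halpern [3], for one-move games | 3SAT | three per clause | 2 and 3 | depends on the input |
| Section 2.2 | MAX-CUT | 2 | 2 and 2 | fixed |
| Section 3 | 3SAT | 2 | 2 and 2 | fixed |

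The third action in [3] cannot simply be dropped. It selects the third literal of a clause, and without it the reduction would start from 2SAT, which is in P.

Another route to the two-action case is Tan's reduction from CLIQUE to maximum weighted biclique [15, Lemma 4]. There each side selects a set of vertices, and exchange arguments show that the two sets can be made equal and free of conflicts. The result would then have to be rewritten as a backup. Eq. 2 needs none of these steps. Agent 2 alone holds the solution, every rule it can choose is a valid cut, and the best response of agent 1 counts the edges in that cut.

## 3. BACKUP HARDNESS FROM 3SAT

The hardness of MAX-CUT is itself proved by reduction from satisfiability. To show that Theorem 1 does not depend on that work, we give an independent reduction from 3SAT. This problem is NP-Complete for formulas in which every clause has three distinct variables [8].

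Agent 2 again holds the solution, now a truth assignment. Agent 1 is shown one way of satisfying a clause and may bet that agent 2 uses exactly that way. Listing the satisfying assignments of each constraint is an idea from the clique reduction of Feige et al. [6].

**SECOND PROOF OF HARDNESS IN THEOREM 1.** Take a formula with $m\ge1$ clauses. A *case* is a pair $(C,\sigma)$, where $C$ is a clause and $\sigma$ is one of the seven assignments to its variables that satisfy it. There are $21m$ triples $(C,\sigma,x)$ consisting of a case and a variable $x$ of $C$. For $s\in\{0,1\}$, let $T_s$ be the set of triples with $\sigma(x)=s$. Both sets are nonempty. Build the following horizon-2 backup, in polynomial time.

- **States, actions and reward:** $S=A_1=A_2=\{0,1\}$ and $R(s,a)=a_1\,(1-3|a_2-s|)$.
- **Belief and transitions:** $b(s)=1/2$ and $P(s'|s,a)=|T_{s'}|/(21m)$.
- **Observations:** In state $s'$ a triple $(C,\sigma,x)$ is drawn uniformly from $T_{s'}$. Agent 1 observes $(C,\sigma)$ and agent 2 observes $x$.

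The first sum in Eq. 1 is $-a_1/2$, whose maximum is 0. The second does not depend on $a$. Every triple has probability $1/(21m)$, so adding the three triples of each case gives

$$
V^*(b)=\frac1{7m}\max_{\delta_1,\delta_2}\sum_{(C,\sigma)}\delta_1(C,\sigma)\Big(1-\sum_{x\text{ in }C}|\delta_2(x)-\sigma(x)|\Big). \tag{3}
$$

The factor in parentheses is 1 if $\delta_2$ agrees with $\sigma$ on all of $C$, and at most 0 otherwise. The best $\delta_1$ therefore counts the cases that agree with $\delta_2$. A clause has exactly one such case if $\delta_2$ satisfies it, and none otherwise. So $7m\,V^*(b)$ is the largest number of clauses that one assignment satisfies, and the formula is satisfiable if and only if $V^*(b)\ge1/7$. ∎

## 4. CONCLUSION

We have proved that the decentralized backup problem is NP-Complete without appealing to the hardness of the team decision problem. In a model with two equally likely states and reward $s\,a_1a_2$, the backup equation for edge and endpoint observations is the maximum cut problem. The proof reaches the smallest numbers of states and sub-policies at which hardness is possible, unless P = NP. It also shows that the joint distribution of the observations is enough to make the backup hard, with the rest of the model held fixed.

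## 5. REFERENCES

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4):787–803, 2006.

[2] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[3] F. Chu and J. Y. Halpern. On the NP-completeness of finding an optimal strategy in games with common payoffs. *International Journal of Game Theory*, 30:99–106, 2001. arXiv:cs/0103019.

[4] R. Cleve, P. Høyer, B. Toner, and J. Watrous. Consequences and limits of nonlocal strategies. In *Proc. of the IEEE Conf. on Computational Complexity*, pages 236–249, 2004.

[5] J. S. Dibangoye, A.-I. Mouaddib, and B. Chaib-draa. Point-based incremental pruning heuristic for solving finite-horizon DEC-POMDPs. In *Proc. of AAMAS*, pages 569–576, 2009.

[6] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

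[7] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[9] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[10] J. M. Hendrickx and A. Olshevsky. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. arXiv:0908.1397, 2009.

[11] A. Kumar and S. Zilberstein. Point-based backup for decentralized POMDPs: Complexity and new algorithms. In *Proc. of AAMAS*, pages 1315–1322, 2010.

[12] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[13] F. A. Oliehoek, S. Whiteson, and M. T. J. Spaan. Exploiting agent and type independence in collaborative graphical Bayesian games. arXiv:1108.0404, 2011.

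[14] S. Seuken and S. Zilberstein. Memory-bounded dynamic programming for DEC-POMDPs. In *Proc. of IJCAI*, pages 2009–2015, 2007.

[15] J. Tan. Inapproximability of maximum weighted edge biclique and its applications. arXiv:0704.0468, 2007.

[16] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. on Automatic Control*, 30:440–446, 1985.
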